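# A Short Proof of the Tight Finite-Time Bound for Two-Timescale Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient temporal difference methods are instances of linear two-timescale stochastic approximation. For stepsizes $n^{-\alpha}$ and $n^{-\beta}$ with $1>\alpha>\beta>0$, Dalal, Szörényi, and Thoppe showed that the two sparsely projected iterates have errors $O(n^{-\alpha/2}\sqrt{\ln(n/\delta)})$ and $O(n^{-\beta/2}\sqrt{\ln(n/\delta)})$. These bounds hold with probability $1-\delta$, simultaneously for all $n$ past an explicit time. We give a short, self-contained proof. After a linear change of variable, one scalar recursion controls the $r$-th moments of both errors, and Markov's inequality finishes the argument. The proof also shows that, one projection later, the constants in front of the rates can be taken independent of $\delta$.

## 1 Introduction

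Stochastic approximation (SA) solves an equation by repeatedly moving along noisy evaluations of it. Several policy evaluation methods in reinforcement learning (RL), including GTD(0), GTD2, and TDC, run two such recursions at different speeds. Their common form is

$$\theta_{n+1}=\theta_n+\alpha_n\big[h_1(\theta_n,w_n)+M^{(1)}_{n+1}\big],\tag{1}$$

$$w_{n+1}=w_n+\beta_n\big[h_2(\theta_n,w_n)+M^{(2)}_{n+1}\big].\tag{2}$$

Here $\theta_n,w_n\in\mathbb R^d$, the $M^{(i)}_n$ are noise terms, and $h_i(\theta,w)=v_i-\Gamma_i\theta-W_iw$ for fixed vectors $v_i$ and matrices $\Gamma_i,W_i$.

When $\alpha_n/\beta_n\to0$, each error is asymptotically of the order of the square root of its own stepsize (Konda and Tsitsiklis 2004; Mokkadem and Pelletier 2006). Dalal, Szörényi, and Thoppe (2020), henceforth DST, gave a finite-time, high-probability version of this decoupling. Their theorem is the subject of this paper.

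Two existing arguments are closest to ours. The first is DST's own. It shows that the iterates stay bounded by combining an induction over events with the Azuma–Hoeffding inequality. It then improves the rate in $\lceil\beta/(2(\alpha-\beta))\rceil$ rounds of bootstrapping, and uses a coupling to pass to the projected algorithm. Altogether it takes some twenty lemmas.

The second starts from the Konda–Tsitsiklis transformation, which is defined through a nonlinear matrix recursion. Kaledin et al. (2020) combine it with three coupled covariance estimates to obtain mean-square bounds without projections. Butyrin et al. (2025) use it to obtain $r$-th moment bounds of orders $r^2\sqrt{\alpha_n}$ and $r^3\sqrt{\beta_n}$, assuming $\beta>1/2$ and further conditions on the noise and stepsizes. Recovering DST's logarithmic factor from moments requires growth of order $\sqrt r$, so these estimates do not yield their theorem.

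More recently, Chandak (2026) gave an elementary concentration proof for a single timescale, based on averaged noise and an induction over good events. Singh, Borkar, and Moulines (2026) studied projected nonlinear two-timescale schemes with Markov noise and square-summable stepsizes, by comparison with an ODE.

### Our Contributions

We prove DST's theorem for all $1>\alpha>\beta>0$, under their noise condition and with explicit constants. The proof rests on three observations.

**Both timescales obey the same estimate.** We subtract a small multiple of the fast error from the slow one and divide each variable by the square root of its stepsize. The influence of either variable on the other then has relative size $O(\sqrt{\alpha_n/\beta_n})$. One calculation treats both, with no bootstrapping and no cross-covariances.

**Stability needs no separate proof.** The noise enters through a Pythagorean inequality in $L^r$. The part of the noise that grows with the iterates is absorbed by the contraction, and the rest gives the factor $\sqrt r$.

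**Only the last two projections matter.** For each $n$ we choose a moment order and start the estimate at most two projections before $n$. We never need to show that the projections become inactive.

The first two observations use known tools. The change of variable is a one-step form of the substitution and summation by parts found in Mokkadem and Pelletier (2006), DST, and Sarkar and Aggarwal (2026). It is akin to Chang's (1972) transformation for singularly perturbed systems, and Han et al. (2024) use an auxiliary sequence of this kind for functional limit theorems. The $L^r$ inequality is uniform smoothness (Pinelis 1994; Ricard and Xu 2016). Huang et al. (2022) applied it step by step to random matrix products, and Durmus et al. (2021) used that approach for one-timescale linear SA. Our contribution is to combine these tools into a single recursion that gives the whole theorem.

## 2 Main Result

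We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The setting is that of DST.

**$\mathcal A_1$ (Matrices).** Both $W_2$ and $X_1=\Gamma_1-W_1W_2^{-1}\Gamma_2$ have positive definite symmetric part.

**$\mathcal A_2$ (Stepsizes).** For some $1>\alpha>\beta>0$, we have $\alpha_n=(n+1)^{-\alpha}$ and $\beta_n=(n+1)^{-\beta}$.

Under $\mathcal A_1$, the system $h_1=h_2=0$ has a unique solution $(\theta^*,w^*)$.

**Definition 1 (Noise Condition).** The noise is *$(\theta_n,w_n)$-dominated with parameters $m_1,m_2$* if the iterates and the noise are adapted to a filtration $\{\mathcal F_n\}$ and, for $i=1,2$,

$$\mathbb E[M^{(i)}_{n+1}\mid\mathcal F_n]=0,\qquad \|M^{(i)}_{n+1}\|\le m_i(1+\|\theta_n\|+\|w_n\|).$$

**Definition 2 (Sparse Projection).** The *projection times* are the integers $k^k-1$, $k\ge1$. At such a time $n$, the map $\Pi_{n,R}$ is the Euclidean projection onto $\{x:\|x\|\le R\}$. At all other times it is the identity.

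Fix $p>1$, $\delta\in(0,1)$, and positive radii $R^\theta\ge\|\theta^*\|$ and $R^w\ge\|w^*\|$. Put

$$\ell_n=\ln\frac{4d^2(n+1)^p}{\delta},\qquad \nu(n;c)=(n+1)^{-c/2}\sqrt{\ell_n}.$$

**Theorem 3 (Main Result).** *Assume $\mathcal A_1$ and $\mathcal A_2$. Starting from any $\theta'_0,w'_0\in\mathbb R^d$, let*

$$\theta'_{n+1}=\Pi_{n+1,R^\theta}\Big(\theta'_n+\alpha_n\big[h_1(\theta'_n,w'_n)+M^{(1)}_{n+1}\big]\Big),$$

$$w'_{n+1}=\Pi_{n+1,R^w}\Big(w'_n+\beta_n\big[h_2(\theta'_n,w'_n)+M^{(2)}_{n+1}\big]\Big),$$

*where the noise is $(\theta'_n,w'_n)$-dominated with parameters $m_1,m_2$. Take the constants from Table 1. With probability greater than $1-\delta$,*

$$\|\theta'_n-\theta^*\|\le C_\theta\,\nu(n;\alpha)\quad\text{and}\quad\|w'_n-w^*\|\le C_w\,\nu(n;\beta)\qquad\text{for all }n\ge N.\tag{3}$$

*On the same event, both $C_\theta$ and $C_w$ may be replaced by $C$ for $n\ge N^+$.*

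| Constant | Definition |
|---|---|
| $K$ | $W_1W_2^{-1}$ |
| $R$ | $\max\{R^\theta,R^w\}$ |
| $q$ | $\min\{1,\ \lambda_{\min}(X_1+X_1^\top)/4,\ \lambda_{\min}(W_2+W_2^\top)/4\}$ |
| $L$ | the largest of $\lVert X_1\rVert$, $\lVert W_2\rVert$, $\lVert\Gamma_2\rVert$, $2\lVert K\rVert(1+\lVert X_1\rVert)$, and $(m_1+m_2+m_2\lVert K\rVert)(1+\lVert\theta^*\rVert+\lVert w^*\rVert)$ |
| $N'$ | $\max\Big\{\big(\frac{256L^2}{q}\ln\frac{4d^2}{\delta}\big)^{1/\beta},\ \big(\frac{512L^2p}{q\beta}\big)^{2/\beta},\ \big(\frac{4L}{q}\big)^{2/(\alpha-\beta)},\ \big(\frac{16}{q(1-\alpha)}\big)^{2/(1-\alpha)}\Big\}$ |
| $N,\ N^+$ | the first and second projection times that are at least $N'$ |
| $C_\theta$ | $250(1+R)/\nu(N;\alpha)$ |
| $C_w$ | $1000(L/q)(1+R)/\nu(N;\beta)$ |
| $C$ | $250(L/\sqrt q+R)$ |

*Table 1: The constants in Theorem 3. Note that $q\le1$ and $2q\le L$.*

### Comments on Main Result

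1. Statement (3) is DST's Theorem 3, with different explicit constants of the same form. In both versions, $N$ is the first projection time past a threshold of order $(\ln(1/\delta))^{1/\beta}$ as $\delta\to0$. In both, $C_\theta\nu(N;\alpha)$ and $C_w\nu(N;\beta)$ do not depend on $\delta$. The assertion about $C$ is additional.

2. DST's statement omits the requirement that the balls contain $\theta^*$ and $w^*$, but it is necessary. If $\|\theta^*\|>R^\theta$, the error is at least $\|\theta^*\|-R^\theta$ after every projection, whereas the bound in (3) tends to zero. The same applies to $w^*$. We allow the solutions to lie on the boundary, so we cover every pair of radii for which (3) can hold. The proof is unchanged if the balls are instead centered at the solutions.

3. For fixed $\alpha$ and $\beta$, our threshold $N'$ is polynomial in $L$ and $1/q$. DST's threshold contains terms of the form $z^z$, with $z$ a power of a problem-dependent constant. We do not claim that our constants are smaller for every choice of parameters.

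## 3 Applications to Reinforcement Learning

We record how Theorem 3 recovers DST's application to gradient TD methods (Sutton, Maei, and Szepesvári 2009; Sutton et al. 2009).

Let $(\phi_n,\phi'_n,\rho_n)$ be i.i.d. samples of the current feature vector, the next feature vector, and the reward, each of norm at most one. For a discount factor $\gamma\in[0,1)$, set

$$A=\mathbb E[\phi(\phi-\gamma\phi')^\top],\qquad \Sigma=\mathbb E[\phi\phi^\top],\qquad b=\mathbb E[\rho\phi].$$

Suppose $A$ and $\Sigma$ are invertible. With $\Delta=\rho+\gamma\theta^\top\phi'-\theta^\top\phi$, the sampled update directions and the resulting matrices are as follows.

| Method | Direction for $\theta$ | Direction for $w$ | $W_2$ | $X_1$ |
|---|---|---|---|---|
| GTD(0) | $(\phi-\gamma\phi')\phi^\top w$ | $\Delta\phi-w$ | $I$ | $A^\top A$ |
| GTD2 | $(\phi-\gamma\phi')\phi^\top w$ | $(\Delta-\phi^\top w)\phi$ | $\Sigma$ | $A^\top\Sigma^{-1}A$ |
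| TDC | $\Delta\phi-\gamma\phi'\phi^\top w$ | $(\Delta-\phi^\top w)\phi$ | $\Sigma$ | $A^\top\Sigma^{-1}A$ |

In each case $\mathcal A_1$ holds, $\theta^*=A^{-1}b$, and $w^*=0$. Every direction has norm at most $2(1+\|\theta\|+\|w\|)$, so its deviation from its mean has norm at most twice that.

**Corollary 4.** *Under $\mathcal A_2$, and for $R^\theta\ge\|A^{-1}b\|$, Theorem 3 applies to sparsely projected GTD(0), GTD2, and TDC with $m_1=m_2=4$.*

## 4 Proof of the Main Result

We state a moment bound for the unprojected iterates, deduce Theorem 3 from it, and then prove the moment bound.

Write $\varepsilon_j=\alpha_j/\beta_j$ and $\|Z\|_r=(\mathbb E\|Z\|^r)^{1/r}$. Let $x_j=\theta_j-\theta^*$ and $y_j=w_j-w^*$. For a moment order $r\ge2$ and a weight $\eta\ge1$, define

$$V_j=\max\Big\{\frac{\|x_j\|_r^2}{\alpha_j},\ \frac{\|\eta y_j\|_r^2}{\beta_j}\Big\},\qquad D=\frac{16L^2\eta^2r}{q}.$$

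The choice $\eta=1$ already gives both rates from time $N^+$ on. A second choice will give the constants $C_\theta$ and $C_w$ from time $N$ on.

**Theorem 5.** *Assume $\mathcal A_1$ and $\mathcal A_2$. Let $1\le s\le n$, and suppose that*

$$32L^2r\beta_s\le q,\qquad 4L\eta\sqrt{\varepsilon_s}\le q,\qquad q(s+1)\alpha_s\ge4.\tag{4}$$

*Run (1)–(2) from time $s$ to time $n$ with dominated noise, starting from a bounded random pair $(\theta_s,w_s)$. Then*

$$V_n\le4D+16\,e^{-q(n-s)\alpha_n/4}\,V_s.\tag{5}$$

### 4.1 Proof of Theorem 3

In this subsection, $x_j$, $y_j$, and $V_j$ refer to the projected iterates. We have $N\ge N'\ge64$ and, for every $j\ge N$,

$$128L^2\ell_j\beta_j\le q,\qquad 4L\sqrt{\varepsilon_j}\le q,\qquad q(j+1)\alpha_j\ge8\ln(j+1)\ge4.\tag{6}$$

To check this, use $\ln z\le(2/c)z^{c/2}$ with $c=\beta$ and with $c=1-\alpha$. The first two entries of $N'$ bound $\beta_j\ln(4d^2/\delta)$ and $\beta_j\,p\ln(j+1)$ by $q/(256L^2)$ each. The last two entries give the other inequalities.

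Fix $n\ge N$ and take $r=\ell_n\ge2$. Let $\eta$ be either $1$ or $\eta_N=q/(4L\sqrt{\varepsilon_N})\ge1$.

**Step 1: Choosing where to start.** Let $t$ be the last projection time not exceeding $n$. Let $s$ be the projection time preceding $t$ if $t>N$, and let $s=N$ otherwise. Then $s\ge N$, and $s+1=k^k$ for some $k\ge2$. Hence

$$n+1\le(k+2)^{k+2}\le(k^2)^{2k}=(s+1)^4.$$

This gives $r\le4\ell_s$. By (6), conditions (4) hold at $s$, and therefore also at $t$.

**Step 2: Bounding the moments.** Projection onto a closed ball does not increase the distance to any point of that ball. A projection in the final step can therefore only decrease the left side of (5). So (5) holds for the projected iterates on each of $[s,t]$ and $[t,n]$.

Both errors are at most $2R$ at time $s$, and $\eta^2\varepsilon_s\le1$. Thus $V_s\le4R^2/\alpha_s$. If $t=N$, then (5) gives

$$V_n\le4D+64R^2/\alpha_N.$$

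If $t>N$, then $t-s\ge(t+1)/2$, and (6) gives $e^{-q(t-s)\alpha_t/4}\le1/(t+1)\le\alpha_s$. Two applications of (5) yield

$$V_t\le4D+64R^2,\qquad V_n\le4D+16V_t\le68D+1024R^2.$$

Since $68\cdot16\le33^2$, in both cases

$$V_n\le33^2\Big(\frac{L^2\eta^2\ell_n}{q}+\frac{R^2}{\alpha_N}\Big),\tag{7}$$

and the factor $1/\alpha_N$ can be dropped when $n\ge N^+$.

Take $\eta=\eta_N$. From $\eta_N^2\le\beta_N/\alpha_N$ and (6), we get $L^2\eta_N^2/q\le1/(\alpha_N\ell_N)$. Since $\ell_n\ge\ell_N$, (7) implies

$$\sqrt{V_n}\le33(1+R)\sqrt{\ell_n}\,/\,\nu(N;\alpha).$$

Using $\eta_N\nu(N;\alpha)=q\,\nu(N;\beta)/(4L)$, we conclude that

$$\|x_n\|_r\le\tfrac{33}{250}\,C_\theta\,\nu(n;\alpha),\qquad\|y_n\|_r\le\tfrac{33}{250}\,C_w\,\nu(n;\beta).\tag{8}$$

For $n\ge N^+$, taking $\eta=1$ gives $\sqrt{V_n}\le33(L/\sqrt q+R)\sqrt{\ell_n}$. For these $n$, (8) therefore also holds with $C$ in place of $C_\theta$ and $C_w$.

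**Step 3: Markov's inequality.** Each of the events $\{\|x_n\|>e^2\|x_n\|_r\}$ and $\{\|y_n\|>e^2\|y_n\|_r\}$ has probability at most

$$e^{-2r}=e^{-2\ell_n}\le\frac{\delta}{16(n+1)^2}.$$

The sum of all these probabilities over $n\ge N$ is less than $\delta$. As $33e^2<250$, the theorem follows from (8). $\square$

### 4.2 Proof of Theorem 5

We use the following standard inequality, whose short proof is in the Appendix.

**Lemma 6.** *If $r\ge2$ and $Z,\xi$ are bounded random vectors with $\mathbb E[\xi\mid Z]=0$, then*

$$\|Z+\xi\|_r^2\le\|Z\|_r^2+(r-1)\|\xi\|_r^2.$$

By the noise condition, all iterates and noise terms up to time $n$ are bounded random vectors. Conditions (4) remain true with $s$ replaced by any $j\ge s$. In particular, $L\sqrt{\varepsilon_j}\le1$ and $\eta\sqrt{\varepsilon_j}\le1/8$. Also, $j/(j+1)\le\varepsilon_j/\varepsilon_{j-1}\le1$, so

$$\varepsilon_{j-1}\le2\varepsilon_j,\qquad0\le\varepsilon_{j-1}-\varepsilon_j\le\alpha_j\varepsilon_{j-1}.\tag{9}$$

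**Step 1: Changing the slow variable.** Define

$$u_j=x_j-\varepsilon_{j-1}Ky_j,\qquad U_j=\max\Big\{\frac{\|u_j\|_r^2}{\alpha_j},\ \frac{\|\eta y_j\|_r^2}{\beta_j}\Big\}.$$

By (9) and $2\|K\|\le L$,

$$\frac{\|u_j-x_j\|_r}{\sqrt{\alpha_j}}\le L\sqrt{\varepsilon_j}\,\frac{\|y_j\|_r}{\sqrt{\beta_j}}\le\frac{\|\eta y_j\|_r}{\sqrt{\beta_j}}.$$

The triangle inequality now gives

$$V_j\le4U_j,\qquad U_j\le4V_j.\tag{10}$$

The errors satisfy

$$x_{j+1}=x_j-\alpha_j\big(\Gamma_1x_j+W_1y_j-M^{(1)}_{j+1}\big),\qquad y_{j+1}=y_j-\beta_j\big(\Gamma_2x_j+W_2y_j-M^{(2)}_{j+1}\big).$$

Subtract $\varepsilon_jK$ times the second equation from the first. Since $KW_2=W_1$, the terms $\alpha_jW_1y_j$ cancel, leaving

$$u_{j+1}=(I-\alpha_jX_1)x_j-\varepsilon_jKy_j+\alpha_j\big(M^{(1)}_{j+1}-KM^{(2)}_{j+1}\big).$$

Substituting $x_j=u_j+\varepsilon_{j-1}Ky_j$ shows that $u_j$ and $\eta y_j$ both obey a recursion of the form

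$$z_{j+1}=(I-a_jH)z_j+a_jg_j+a_j\xi_{j+1},\tag{11}$$

with the following entries.

| $z_j$ | $a_j$ | $H$ | $g_j$ | $\xi_{j+1}$ |
|---|---|---|---|---|
| $u_j$ | $\alpha_j$ | $X_1$ | $\big(\frac{\varepsilon_{j-1}-\varepsilon_j}{\alpha_j}I-\varepsilon_{j-1}X_1\big)Ky_j$ | $M^{(1)}_{j+1}-KM^{(2)}_{j+1}$ |
| $\eta y_j$ | $\beta_j$ | $W_2$ | $-\eta\Gamma_2x_j$ | $\eta M^{(2)}_{j+1}$ |

**Step 2: Bounding the three terms.** In both rows, $\|z_j\|_r\le\sqrt{a_jU_j}$.

*Contraction.* We have $H+H^\top\succeq4qI$ and $\|H\|\le L$. By (4), $L^2a_j\le q$. Hence

$$\|I-a_jH\|^2\le1-4qa_j+L^2a_j^2\le(1-qa_j)^2.$$

*Interaction.* In the first row, (9) gives $\|g_j\|_r\le L\varepsilon_j\|y_j\|_r\le L\sqrt{\varepsilon_j}\sqrt{\alpha_jU_j}$. In the second, (10) gives $\|g_j\|_r\le L\eta\|x_j\|_r\le2L\eta\sqrt{\varepsilon_j}\sqrt{\beta_jU_j}$. By (4), in both rows

$$\|g_j\|_r\le\tfrac q2\sqrt{a_jU_j}.$$

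*Noise.* We have $\eta\|x_j\|_r\le2\eta\sqrt{\varepsilon_j}\sqrt{\beta_jU_j}\le\sqrt{\beta_jU_j}$. Definition 1 and the choice of $L$ therefore give, in both rows,

$$\|\xi_{j+1}\|_r\le L\eta\,(1+\|x_j\|_r+\|y_j\|_r)\le L\big(\eta+2\sqrt{\beta_jU_j}\big).$$

Squaring and using (4),

$$r\|\xi_{j+1}\|_r^2\le2L^2\eta^2r+8L^2r\beta_jU_j\le\tfrac q8D+\tfrac q4U_j.$$

**Step 3: The scalar recursion.** The first two terms of (11) are $\mathcal F_j$-measurable, and the third has conditional mean zero. Lemma 6, Step 2, and $qa_j\le1$ give

$$\frac{\|z_{j+1}\|_r^2}{a_j}\le\Big(1-\frac{qa_j}{2}\Big)^2U_j+\frac{qa_j}{4}U_j+\frac{qa_j}{8}D\le\Big(1-\frac{qa_j}{2}\Big)U_j+\frac{qa_j}{8}D.$$

The last condition in (4) implies $a_j/a_{j+1}\le1+1/(j+1)\le1+qa_j/4\le2$. Multiplying by $a_j/a_{j+1}$, we obtain

$$\frac{\|z_{j+1}\|_r^2}{a_{j+1}}\le\Big(1-\frac{qa_j}{4}\Big)U_j+\frac{qa_j}{4}D.$$

Subtract $D$, take positive parts, and use $a_j\ge\alpha_j$. Taking the maximum over the two rows gives

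$$(U_{j+1}-D)_+\le\Big(1-\frac{q\alpha_j}{4}\Big)(U_j-D)_+.\tag{12}$$

Since $\alpha_j\ge\alpha_n$ for $j\le n$, iterating (12) yields $U_n\le D+e^{-q(n-s)\alpha_n/4}U_s$. Together with (10), this proves (5). $\square$

## 5 Discussion

Inequality (12) gives stability, both rates, and their decoupling at once. Each condition in (4) has a plain meaning. The first lets the contraction absorb the multiplicative noise, the second makes the interaction between the timescales weak, and the third makes the stepsizes vary slowly compared with the contraction.

The projections serve only to supply a bounded starting point at a time when $r\beta_s$ is already small. This requirement, with $r$ of order $\ln(1/\delta)$, explains the threshold $(\ln(1/\delta))^{1/\beta}$. It would be interesting to know whether an equally short argument handles Markov noise, where Lemma 6 does not apply directly.

## References

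Butyrin, B.; Rubtsov, A.; Naumov, A.; Ulyanov, V.; and Samsonov, S. 2025. Gaussian approximation for two-timescale linear stochastic approximation. arXiv:2508.07928.

Chandak, S. 2026. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595.

Chang, K. W. 1972. Singular perturbations of a general boundary value problem. *SIAM Journal on Mathematical Analysis* 3(3):520–526.

Dalal, G.; Szörényi, B.; and Thoppe, G. 2020. A tale of two-timescale reinforcement learning with the tightest finite-time bound. In *AAAI*. arXiv:1911.09157.

Durmus, A.; Moulines, E.; Naumov, A.; Samsonov, S.; Scaman, K.; and Wai, H.-T. 2021. Tight high probability bounds for linear stochastic approximation with fixed stepsize. In *NeurIPS*. arXiv:2106.01257.

Han, Y.; Li, X.; Liang, J.; and Zhang, Z. 2024. Decoupled functional central limit theorems for two-time-scale stochastic approximation. arXiv:2412.17070.

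Huang, D.; Niles-Weed, J.; Tropp, J. A.; and Ward, R. 2022. Matrix concentration for products. *Foundations of Computational Mathematics* 22. arXiv:2003.05437.

Kaledin, M.; Moulines, E.; Naumov, A.; Tadic, V.; and Wai, H.-T. 2020. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. In *COLT*, 2144–2203.

Konda, V. R., and Tsitsiklis, J. N. 2004. Convergence rate of linear two-time-scale stochastic approximation. *Annals of Applied Probability* 14(2):796–819.

Mokkadem, A., and Pelletier, M. 2006. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *Annals of Applied Probability* 16(3):1671–1702.

Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22(4):1679–1706.

Ricard, É., and Xu, Q. 2016. A noncommutative martingale convexity inequality. *Annals of Probability* 44(2):867–882.

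Sarkar, D., and Aggarwal, V. 2026. Nonlinear two-time-scale stochastic approximation: A sharp phase transition and how to beat it. arXiv:2606.14488.

Singh, R.; Borkar, V. S.; and Moulines, E. 2026. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791.

Sutton, R. S.; Maei, H. R.; Precup, D.; Bhatnagar, S.; Silver, D.; Szepesvári, C.; and Wiewiora, E. 2009. Fast gradient-descent methods for temporal-difference learning with linear function approximation. In *ICML*, 993–1000.

Sutton, R. S.; Maei, H. R.; and Szepesvári, C. 2009. A convergent $O(n)$ temporal-difference algorithm for off-policy learning with linear function approximation. In *Advances in Neural Information Processing Systems*, 1609–1616.

## Appendix: Proof of Lemma 6

The lemma is the vector case of Proposition 4.3 in Huang et al. (2022). We include the usual second-derivative argument.

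If $Z=0$ almost surely, the claim is immediate, so assume otherwise. The map $v\mapsto\|v\|^r$ is convex and $C^2$, with Hessian at most $r(r-1)\|v\|^{r-2}I$. Since $Z$ and $\xi$ are bounded, $f(\tau)=\mathbb E\|Z+\tau\xi\|^r$ is convex and $C^2$. The hypothesis $\mathbb E[\xi\mid Z]=0$ gives $f'(0)=0$, so $f\ge f(0)>0$. By Hölder's inequality,

$$f''(\tau)\le r(r-1)\,\mathbb E\big[\|Z+\tau\xi\|^{r-2}\|\xi\|^2\big]\le r(r-1)f(\tau)^{1-2/r}\|\xi\|_r^2.$$

Let $\psi=f^{2/r}$. Then $\psi'(0)=0$ and, because $2/r\le1$,

$$\psi''\le\tfrac2r\,f^{2/r-1}f''\le2(r-1)\|\xi\|_r^2.$$

Taylor's theorem gives $\psi(1)\le\psi(0)+(r-1)\|\xi\|_r^2$, which is the claim. $\square$
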